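# Simplicity Bias Can Be Unavoidable: A Dichotomy under Lattice Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. found that neural networks can ignore a perfectly predictive complex feature, which they learn well on its own, once a simpler feature is present. They called for algorithms that avoid this extreme Simplicity Bias (SB). We study their model, in which features are independent given the label and are mixed by an unknown rotation, and prove three results.

(i) If Continuous Learning With Errors (CLWE) is hard, there is a dataset with one linear feature, one slab feature and Gaussian noise on which *every efficient learner* exhibits extreme SB. No such learner noticeably beats the linear feature, whose accuracy can be 51%. Yet once that feature is randomized, SGD with a suitable initialization and one large first step trains a ReLU network to accuracy $1-o(1)$.

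(ii) For a fixed odd number $k\ge5$ of slabs, a polynomial gap holds unconditionally against statistical query algorithms. Its exponent grows linearly with $k$.

(iii) We characterize the responsible features. Consider an imperfect simple feature of fixed dimension with exponential tails. Under CLWE hardness, it can block efficient learning of data that are otherwise stably learnable *if and only if* it has an independent Gaussian component whose mean, but not variance, depends on the label.

## 1 Introduction

Shah et al. [1] trained networks on data in which a noisy linear feature predicts the label with 95% accuracy and several "slab" features each predict it perfectly. The networks used only the linear feature and stopped at 95%. With that feature deleted, the same architectures reached 100%. Ensembles and adversarial training did not remove SB either, and the paper closes by asking for algorithms that do.

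This request rests on a natural belief. The complex feature is demonstrably learnable, and the simple feature only adds independent information about the label, so the fault seems to lie with the training procedure. Our goal is to decide whether this belief is correct:

> If a complex feature can be learned efficiently when a simple feature is made uninformative, can it still be learned efficiently when the simple feature is informative?

**Proposed dataset.** We use a variant of the linear, slab and noise dataset of [1]. The linear feature lies along a unit vector $v$ and has law $\mathcal N(y\delta,1)$ in class $y$. The slab feature lies along an orthogonal unit vector $u$ and determines the label. Its class means are approximately $\pm\varepsilon$ for a small $\varepsilon$. All other directions carry Gaussian noise.

**Observations.** When the linear feature is randomized, $\mathbb E[yx]\approx\varepsilon u$. The first gradient step therefore reveals the slab direction, and the remaining problem is one-dimensional. When the linear feature is informative, $\mathbb E[yx]\approx\mu:=\delta v+\varepsilon u$. The cue is still present, but it is now added to an unknown vector. Assuming CLWE hardness, we show that the entire dataset is then computationally indistinguishable from two Gaussians $\mathcal N(\pm\mu,I)$, which contain no slabs at all.

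**Implications.** On this dataset, and under this assumption, all three pitfalls described in [1] apply to every efficient learner.

(i) *Robustness.* One fixed perturbation per class, which leaves the slab untouched, turns the learner's accuracy into its error rate, up to $o(1)$.

(ii) *Confidence.* The logits have asymptotically the same distribution whether the slab agrees with the linear feature or contradicts it.

(iii) *Generalization.* Making one noise coordinate 51% predictive lowers the best efficiently attainable accuracy from nearly 100% to nearly 51%.

**Summary.** Our first contribution is this negative answer. Our second identifies when it can occur, for imperfect simple features of fixed dimension with exponential tails. The simple feature must have a Gaussian linear component, and the complex feature must have unequal class means. If either condition fails, a polynomial-time reduction converts any learner for the randomized data that tolerates tiny input perturbations into a learner for the original data. The reduction does not know the rotation and treats the learner as a black box.

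**Organization.** Section 2 reviews related work and Section 3 sets up the model. Section 4 shows that extreme SB can be unavoidable, Section 5 gives the dichotomy, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Theory of SB**: Shah et al. [1] analyze the first steps of gradient descent on a one-hidden-layer network. Later work treats the limits of gradient flow on linearly separable data [2, 3], parity features under layer-wise training [4], and online SGD on XOR with a linear shortcut [5]. Proposed remedies include regularizing the logits [6] and training diverse models [2, 7]. These works concern particular algorithms. Our lower bound covers every efficient method that sees only the training distribution.

**Computational barriers to robustness**: Bubeck et al. [8] and Degwekar et al. [9] construct tasks in which efficient learners can use only a fragile feature. These are the closest lower bounds to ours. However, their robust feature stays hard when the fragile feature is removed, so they do not capture the competition observed in [1]. Zhou et al. [10] give a conditional lower bound for removing spurious correlations across environments by embedding a hard sparse recovery problem. In our construction the complex feature is easy, and the predictive power of the simple feature creates the hardness.

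**Hidden slab directions**: Diakonikolas et al. [11] introduced statistical query lower bounds based on Gaussian quadrature, and [8] used interlacing quadratures for two classes. Bruna et al. [12] introduced CLWE and obtained hidden slabs from it by rejection sampling. Tiegel [13] used labelled versions of these distributions. We borrow these constructions, together with the correlation argument of Feldman et al. [14].

**Feature learning and independent components**: Finding a direction with one gradient step and then fitting the output layer is a known technique [15, 16]. Daniely and Malach [15] also use a low-order cue to make a hard target easy. Our positive result uses random contractions of cumulant tensors, a standard tool in independent component analysis (see [17]). It is closest to Vempala and Xiao [18], who recover a low-dimensional non-Gaussian factor. In their learning problem that factor determines the label. Here it must be removed, the label is carried by an arbitrary complement, and the Gaussian directions decide whether removal is possible.

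## 3 Preliminaries: Setup and Metrics

**Setting and metrics**: The label $y$ is uniform on $\{\pm1\}$. A *feature* is a pair of class-conditional distributions. Fix a simple feature $\mathsf S$ on $\mathbb R^r$, a complex feature $\mathsf C$ on $\mathbb R^{d-r}$ and an unknown orthogonal matrix $Q$. Let $P_{y',y}$ be the law of
$$x=Q(s,c),\qquad s\sim\mathsf S_{y'},\quad c\sim \mathsf C_y\quad\text{independently.}$$
The dataset $\mathcal D$ draws $x\sim P_{y,y}$. As in [1], the *$\mathsf S$-randomized* dataset $\overline{\mathcal D}$ draws $x\sim P_{y',y}$, with $y'$ uniform and independent of $y$. The $\mathsf C$-randomized dataset is defined symmetrically. A score $f$ predicts $+1$ exactly when $f(x)>0$. Since $\mathcal D\le2\overline{\mathcal D}$ as measures, the error on $\mathcal D$ is at most twice the error on $\overline{\mathcal D}$.

*Efficient* means computable by randomized circuits of polynomial size. This applies to learners and to the scores they output. As usual, real numbers have polynomially many bits and we ignore rounding. We write $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$, $\varphi=\varphi_1$, and $\Phi$ for the distribution function of $\varphi$.

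**Assumption (CLWE).** Let $w$ be a uniformly random unit vector in $\mathbb R^n$. *Planted* samples are pairs $(z,\theta)$ with
$$z\sim\mathcal N(0,I_n),\qquad\theta=\sqrt n\,w\cdot z+e \bmod 1,\qquad e\sim\mathcal N(0,n^{-2}).$$
In *null* samples, $\theta$ is uniform and independent of $z$. Every efficient algorithm distinguishes planted from null samples with advantage $o(1)$.

Bruna et al. [12] prove that an efficient CLWE solver yields an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. In their normalization, the theorem needs frequency at least $2\sqrt n$ and a polynomial ratio of frequency to noise. Our parameters correspond to frequency $\sqrt{2\pi n}$ and noise $\sqrt{2\pi}/n$.

### 3.1 Datasets

**One-dimensional building blocks**: A *$k$-slab block* $\mathsf T$ is supported on $k$ disjoint intervals with alternating labels. It is *$K$-regular* if $k\le K$, the intervals lie in $[-K,K]$, and the gaps have length at least $2/K$. Its *trace* is $\kappa=\mathbb E[yt]$, where $t\sim\mathsf T_y$.

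**The dataset $\mathtt{GSN}(\delta,\mathsf T)$** (Gaussian linear, slab and noise): Here $\mathsf S_y=\mathcal N(y\delta,1)$ and $\mathsf C_y=\mathsf T_y\otimes\mathcal N(0,I_{d-2})$. The rotation $Q$ is uniformly random. We write $v=Qe_1$ and $u=Qe_2$.

**The periodic slab block $\mathsf T^\star$**: Fix $\rho\in(0,1)$, let $n=\lceil d^\rho\rceil$, and take any $\delta\in[1/n,n]$. Set
$$\varepsilon=n^{-2},\qquad \nu=\sqrt{\delta^2+\varepsilon^2},\qquad\gamma=\sqrt n\,\nu/\delta\in[\sqrt n,2\sqrt n].$$
Let $I_+=[-\frac18,\frac18]+\mathbb Z$ and $I_-=I_++\frac12$. With $e\sim\mathcal N(0,n^{-2})$, define
$$\Psi_y(\theta)=\Pr[\theta+e\in I_y],\qquad q_{y,m}(t)=4\varphi(t-m)\Psi_y(\gamma t).$$
Then $\mathsf T^\star_y$ has density proportional to $q_{y,y\varepsilon}$ on the set
$$J_y=\{t:\ |t|\le\sqrt n,\ \operatorname{dist}(\gamma t,I_y)\le1/16\}.$$
For large $d$, this block is $10n$-regular with trace $(1+o(1))\varepsilon$ (Lemma 1).

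## 4 Extreme Simplicity Bias (SB) can be Unavoidable

### 4.1 Under CLWE, every efficient learner exhibits extreme SB on GSN

**Theorem 1.** *Assume CLWE hardness. Let an efficient learner receive samples from $\mathtt{GSN}(\delta,\mathsf T^\star)$, together with the vector $\mu=\delta v+\varepsilon u$, and output a score $f$. With probability $1-o(1)$:*

- *the accuracy of $f$ is at most $\Phi(\delta)+O(\varepsilon)$;*
- *for both values of $y'$,*
$$\sup_{\tau\in\mathbb R}\big|P_{y',+}(f\le\tau)-P_{y',-}(f\le\tau)\big|=O(\varepsilon).\tag{1}$$

**Remarks**: First, $\Phi(\delta)$ is the accuracy of the linear feature alone. It is 51% for $\delta\approx0.025$, 95% for $\delta\approx1.645$, and tends to 100% as $\delta$ grows.

Second, (1) is extreme SB in the sense of [1]. It implies that the $\mathsf S$-randomized accuracy is $\frac12\pm O(\varepsilon)$. It also implies that randomizing $\mathsf C$ changes each class's logit distribution function by $O(\varepsilon)$.

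Third, the perturbation $x\mapsto x-2y\delta v$ maps $P_{y,y}$ to $P_{-y,y}$. By (1), the perturbed accuracy equals the original error rate up to $O(\varepsilon)$. This perturbation depends on neither the learner nor the individual example.

Finally, the obstacle is computational. Rules that cut one projection of $x$ into $10n$ intervals have polynomial VC dimension, so an unbounded learner succeeds with polynomially many samples.

### 4.2 SGD learns the slab once the linear feature is randomized

Consider the network $f(x)=\sum_{j=1}^ma_j\operatorname{ReLU}(w_j\cdot x+b_j)$. Initialize
$$w_j=0,\qquad b_j=\Lambda\beta_j,\qquad a_j=\sigma_j/(2m\Lambda),$$
with independent $\beta_j\sim\mathrm{Unif}[0,1]$ and uniform signs $\sigma_j$. All parameters are trained with the hinge loss. The first step uses a class-balanced batch and step size $\eta_1$. The next $T$ steps each use one fresh example and step size $\eta_2$. The output is the network just before a uniformly random one of these $T$ steps.

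**Theorem 2.** *Let $K\ge2$ and $0\le\delta\le K$, and let $\mathsf T$ be $K$-regular with trace $\kappa>0$. There are $m,T=K^{O(1)}$, $\Lambda=\mathrm{poly}(d,K)$ and step sizes for which this procedure, run on the $\mathsf S$-randomized version of $\mathtt{GSN}(\delta,\mathsf T)$:*

- *uses $dK^{O(1)}/\kappa^2$ examples;*
- *has error at most $1/K$ on that distribution, with probability at least $1-1/K$.*

**Remarks**: For $\mathsf T^\star$, the sample size is $d^{1+O(\rho)}$, and $\rho$ can be arbitrarily small. The resulting network also has error at most $2/K$ on the original data. Thus a small accurate network exists and SGD finds it from randomized data, while under CLWE no efficient method finds one from the original data. The case $\delta=0$ covers replacing the linear feature by pure noise.

### 4.3 The number of linear pieces controls an unconditional gap

A *statistical query* (SQ) algorithm with tolerance $\tau$ submits functions $q(x,y)\in[-1,1]$. It receives adversarial answers within $\tau$ of $\mathbb E_{\mathcal D}\,q$, and its computation is unrestricted.

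**Theorem 3.** *Fix an odd $k\ge5$, $\delta>0$ and $\zeta\in(0,1)$. For large $d$, there is an $O(1)$-regular $k$-slab block $\mathsf T$ with trace $d^{-1/4}$ such that the following holds. Every SQ algorithm for $\mathtt{GSN}(\delta,\mathsf T)$ that makes at most $\exp(d^{\zeta/k})$ queries of tolerance $\tau=d^{-(k-1)/4+\zeta}$ has accuracy at most $\Phi(\delta)+o(1)$, with probability $1-o(1)$.*

**Remarks**: This tolerance is the precision of an average over $\tau^{-2}=d^{(k-1)/2-2\zeta}$ examples. Here $k-1$ is the number of linear pieces, which is the measure of complexity proposed in [1]. After randomization, Theorem 2 reaches any constant error with $O(d^{3/2})$ examples for every fixed $k$.

## 5 Which Simple Features can Hurt Every Efficient Learner?

We now allow general features. Throughout this section:

- $\mathsf S$ is a fixed feature on $\mathbb R^r$ with $\mathbb E\,e^{\beta\|s\|}<\infty$ for some $\beta>0$. It is *imperfect*, meaning that its Bayes error $\operatorname{err}(\mathsf S)$ is positive.
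- $\mathsf C$ is any family of features on $\mathbb R^{d-r}$ with $\mathbb E\|c\|^j\le\mathrm{poly}(d)$ for each fixed $j$.

**Definition 1 (Masking).** A family of datasets is *learnable* if, for each $\alpha>0$, some efficient learner attains error at most $\alpha$ with probability at least $1-\alpha$, for all large $d$ and all $Q$.

It is *stably learnable* if, for some $b=b(\alpha)$, this guarantee persists on every distribution that can be coupled to the dataset with equal labels and $\mathbb E\|x-x'\|^2\le d^{-b}$. Both training and testing use the perturbed distribution.

We say that $\mathsf S$ *masks* $\mathsf C$ if $\overline{\mathcal D}$ is stably learnable and $\mathcal D$ is not learnable.

**Definition 2 (Gaussian linear component).** A unit vector $v_0\in\mathbb R^r$ is a *Gaussian linear component* of $\mathsf S$ if there are $\sigma>0$ and $m_+\ne m_-$ with the following property. Given $y$, the variable $v_0\cdot s$ has law $\mathcal N(m_y,\sigma^2)$ and is independent of the projection of $s$ onto $v_0^\perp$.

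**Theorem 4.** *Under the standing assumptions of this section:*

**(a)** *If $\mathsf S$ has no Gaussian linear component, or if $\mathsf C_+$ and $\mathsf C_-$ have the same mean, then $\mathsf S$ does not mask $\mathsf C$.*

**(b)** *Assume CLWE hardness. If $\mathsf S$ has a Gaussian linear component, then it masks a feature consisting of one slab block and Gaussian noise. For uniformly random $Q$, every efficient learner then has error at least $\operatorname{err}(\mathsf S)-o(1)$, with probability $1-o(1)$.*

**Remarks**: First, under CLWE, $\mathsf S$ masks some feature if and only if it has a Gaussian linear component. Part (a) needs no hardness assumption.

Second, a bounded feature has no such component. The noisy linear block of [1] therefore masks nothing. Replacing it by a Gaussian block with the same 95% accuracy moves it to the other side of the dichotomy.

Third, part (a) shows that the nonzero trace in our construction is necessary when $\delta$ is fixed.

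## 6 Conclusion and Discussion

Under CLWE, a feature that is easy to learn can become inaccessible to every efficient learner when one conditionally independent coordinate becomes predictive. Checking that an ignored feature is learnable in isolation therefore does not show that a better algorithm could have used it. For the class of simple features in Section 5, Gaussian linear components are the only obstruction.

**What remains open?** The dichotomy concerns in-distribution error, orthogonal mixing and simple features of fixed dimension. It does not classify simple features whose dimension grows with $d$. The reduction in Theorem 4(a) runs in polynomial time, but its exponent depends on $\mathsf S$ and on the target error, so it is not a practical training method. Theorem 2 uses a particular initialization and a large first step, and we make no claim about default hyperparameters.

## Broader Impact

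This work is theoretical. It gives one reason why mitigating SB may require collecting data in which the simple feature is decorrelated from the label.

# Appendices

## A Proof of Theorem 1

**Proof sketch.** We choose $\mu$ ourselves and let the CLWE secret determine how it splits into $\delta v$ and $\varepsilon u$. Null samples then yield data with no slab feature.

**Notation.** Let $\widetilde P_{y',y}$ have density proportional to $\varphi_d(x-y'\mu)\Psi_y(\gamma\,u\cdot x)$.

*Proof of Theorem 1.* Given CLWE samples, run the learner on examples generated by Lemma 2 with $y'=y$. Then generate $n^5$ fresh points for each of the four pairs $(y',y)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all four empirical distribution functions of $f$ are uniformly within $\varepsilon$ of the true ones, with probability $1-o(1)$. Accept if the empirical accuracy on the pairs $y'=y$ is at most $\Phi(\nu)+\varepsilon$ and both empirical versions of the supremum in (1) are at most $2\varepsilon$.

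In the null case, the pair $(y',y)$ yields $\mathcal N(y'\mu,I)$. Both suprema are zero and the Bayes accuracy is $\Phi(\nu)$. The test therefore accepts with probability $1-o(1)$.

The test has size polynomial in $n$, so it also accepts with probability $1-o(1)$ in the planted case. Under $\widetilde P$, the accuracy is then at most $\Phi(\nu)+2\varepsilon$ and both suprema are at most $4\varepsilon$.

By Lemma 1, a simulated training set of polynomial size is within total variation distance $o(1)$ of a true one. Replacing $\widetilde P$ by $P$ at test time changes probabilities by $O(\varepsilon)$. Finally, $\Phi(\nu)\le\Phi(\delta)+\varepsilon$. ∎

**Lemma 1.** *For large $d$, $\mathsf T^\star$ is $10n$-regular with trace $\varepsilon\pm e^{-\Omega(n)}$. The total variation distance between $P_{y',y}$ and $\widetilde P_{y',y}$ is $e^{-\Omega(n)}$ if $y'=y$, and $O(\varepsilon)$ otherwise.*

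*Proof.* The sets $J_\pm$ form at most $8n+2$ alternating intervals in $[-\sqrt n,\sqrt n]$, with gaps of length $1/(8\gamma)$. This gives regularity.

The function $\Psi_y$ is smooth and $1$-periodic, with $|\widehat\Psi_y(j)|\le\widehat\Psi_y(0)=1/4$. Hence, uniformly in $m$,
$$\int q_{y,m}(t)\,dt=4\sum_{j\in\mathbb Z}\widehat\Psi_y(j)e^{2\pi ij\gamma m-2\pi^2j^2\gamma^2}=1+O(e^{-n}).$$
The same expansion with an extra factor $2\pi ij\gamma$ gives $\int(t-m)q_{y,m}(t)\,dt=O(e^{-n})$.

Outside $J_y$, either $|t|>\sqrt n$ or $\Psi_y(\gamma t)\le\Pr[|e|>1/16]$. So $q_{y,y\varepsilon}$ has mass $e^{-\Omega(n)}$ there. By Cauchy–Schwarz, this region also contributes $e^{-\Omega(n)}$ to the first moment. This gives the trace.

Under both $P_{y',y}$ and $\widetilde P_{y',y}$, the coordinates of $Q^\top x$ are independent. Their laws agree except along $u$, where they are $\mathsf T^\star_y$ and the normalization of $q_{y,y'\varepsilon}$. The distance bounds follow from the mass estimate and from
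$$\|q_{y,\varepsilon}-q_{y,-\varepsilon}\|_1\le4\|\varphi(\cdot-\varepsilon)-\varphi(\cdot+\varepsilon)\|_1=O(\varepsilon).\qquad∎$$

**Lemma 2.** *There is an efficient procedure that chooses a vector $\mu$ of norm $\nu$ and then uses CLWE samples to answer requests $(y',y)$ with independent points. Each request fails with probability $e^{-\Omega(n)}$. Otherwise:*

- *in the null case, the point has law $\mathcal N(y'\mu,I)$;*
- *in the planted case, it has law $\widetilde P_{y',y}$, for one uniformly random orthonormal pair $(v,u)$ satisfying $\delta v+\varepsilon u=\mu$.*

*Proof.* Draw a uniformly random orthogonal matrix $U$ and set $\mu=\nu Ue_1$. To answer a request, take a sample $(z,\theta)$. Draw $g\sim\mathcal N(y'\nu,1)$ and $z'\sim\mathcal N(0,I_{d-n-1})$, and form $x=U(g,z,z')$. Output $x$ if
$$\theta+(\gamma\varepsilon/\nu)\,g\in I_y.$$
Otherwise repeat, for at most $n$ trials.

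Before this test, $x\sim\mathcal N(y'\mu,I)$. In the null case, the test passes with probability $1/4$ independently of $x$.

In the planted case, put $\widetilde w=U(0,w,0)$ and define
$$v=\frac{\delta Ue_1-\varepsilon\widetilde w}{\nu},\qquad u=\frac{\varepsilon Ue_1+\delta\widetilde w}{\nu}.$$
The orthonormal pair $(Ue_1,\widetilde w)$ is uniformly random, so $(v,u)$ is too. Moreover $\delta v+\varepsilon u=\mu$. Since $\gamma\delta/\nu=\sqrt n$,
$$\gamma\,u\cdot x=(\gamma\varepsilon/\nu)\,g+\sqrt n\,w\cdot z.$$
Given $x$, the test therefore passes with probability $\Psi_y(\gamma\,u\cdot x)$, so the output has law $\widetilde P_{y',y}$. Each trial passes with probability $1/4+o(1)$, by the expansion in Lemma 1. ∎

## B Proof of Theorem 2

**Proof sketch.** The first step aligns every hidden unit with $\pm u$. The hidden layer then barely moves, and the output layer obeys a perceptron mistake bound.

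*The first step.* Initially $|f|\le1/2$, so every hinge is active. Every ReLU is active as well. Because the batch is balanced, the gradients in $a_j$ and $b_j$ vanish. For batch size $N$, put $\widehat u=(\kappa N)^{-1}\sum_iy_ix_i$. Taking $\eta_1=m\Lambda^2/(2\kappa K)$ gives $w_j=\Lambda\sigma_j\widehat u/(4K)$.

Write $f=c\cdot\psi$, where $c_j=\Lambda a_j$ and $\psi_j(x)=\operatorname{ReLU}(w_j\cdot x+b_j)/\Lambda$. After the first step, $\|c\|\le1$ and $\psi$ equals
$$\psi_j^0(x)=\operatorname{ReLU}(\sigma_j\xi+\beta_j),\qquad\xi=\widehat u\cdot x/(4K).$$

*Good examples.* Under $\overline{\mathcal D}$ we have $\mathbb E\widehat u=u$, $\mathbb E[\|x\|^2\mid y]\le3dK^2$ and $\mathbb E\,xx^\top\preceq2K^2I$. Call $x$ *good* if $|(\widehat u-u)\cdot x|\le1/(2K)$ and $\|x\|\le R$. By Markov's inequality, the probability over the batch and a fresh $x$ that $x$ is not good satisfies
$$p_{\rm bad}\le\frac{24dK^6}{N\kappa^2}+\frac{3dK^2}{R^2}.\tag{2}$$
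For good examples, $\xi$ lies in at most $K$ subintervals of $[-\frac12,\frac12]$. These have alternating labels and gaps of length at least $1/(4K^2)$.

*A perfect output layer.* The kinks $-\sigma_j\beta_j$ are uniform on $[-1,1]$. Take $m=\lceil100K^3\rceil$. With probability at least $1-2Ke^{-m/(24K^2)}\ge1-1/(2K)$, two things hold:

- the first and last thirds of every gap each contain a kink;
- for each sign, some unit with that sign has $\beta_j\ge1/2$.

Condition on this event, which is independent of the data. Let $F(\xi)$ equal the label on each interval and switch linearly between the two chosen kinks in each gap. Its slopes are at most $24K^2$ in absolute value. Subtracting the chosen units, weighted by the slope changes of $F$, leaves an affine function with coefficients $O(K^3)$. On $[-\frac12,\frac12]$, the two remaining units equal $\xi+\beta$ and $-\xi+\beta'$ with $\beta+\beta'\ge1$. They represent this affine function with coefficients $O(K^3)$.

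Hence there is $c^*$ with $c^*\cdot\psi^0(x)=y$ on all good examples and $\|c^*\|\le A$, where $1\le A=O(K^3)$.

*The remaining steps.* Let $\eta_2=1/(4m\Lambda^2)$ and $M=100mA^2$, and suppose that all $T$ examples are good. An update occurs only when $yf(x)<1$, and it adds $y\psi(x)/(4m)$ to $c$. Suppose that, on good points,
$$|\psi_j-\psi_j^0|\le1/(2A\sqrt m)\quad\text{for all }j.\tag{3}$$
Then $y\,c^*\cdot\psi\ge1/2$ and $\|\psi\|^2\le4m$. An update changes $\|c-4c^*\|^2$ by at most
$$\frac{2(1-2)}{4m}+\frac{4m}{(4m)^2}=-\frac1{4m}.$$
This quantity starts at no more than $25A^2$. So, while (3) holds, there are at most $M$ updates and $\|c\|\le9A$.

One update changes $\psi_j$ at a good point by at most $|c_j|(R^2+1)/(4m\Lambda^4)$. The total change over $M$ updates is at most $225A^3(R^2+1)/\Lambda^4$. For a sufficiently large $\Lambda=\mathrm{poly}(R,K)$, induction shows that (3) holds throughout.

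*The error.* Every mistake triggers an update, so the expected number of mistakes is at most $M+T^2p_{\rm bad}$. The random iterate thus has expected error at most $M/T+Tp_{\rm bad}$. Take $T=\lceil4MK^2\rceil$. By (2), we can choose $N=dK^{O(1)}/\kappa^2$ and $R^2=dK^{O(1)}$ so that $Tp_{\rm bad}\le1/(4K^2)$. By Markov's inequality, the error exceeds $1/K$ with probability at most $1/(2K)$. Adding the failure probability of the initialization completes the proof. ∎

## C Proof of Theorem 3

*The slab block.* Write $p=k-1=2\ell$. The Gauss–Hermite rule with $j$ nodes has positive weights and matches the Gaussian moments of orders $0,\dots,2j-1$. The nodes for $j=\ell$ and $j=\ell+1$ strictly interlace.

Replace each atom by a uniform distribution on a short interval. At interval length zero, the Jacobian of the $2j$ moments with respect to the nodes and weights is a confluent Vandermonde matrix with rescaled columns, so it is invertible. By the implicit function theorem, a small adjustment of the nodes and weights restores the moments.

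This gives distributions $A_+$ and $A_-$ with bounded densities on $k$ separated, alternating intervals. Both match the Gaussian moments up to order $p-1$. Put $\varepsilon=d^{-1/4}$, and let $\mathsf T_y$ be $A_y$ shifted by $y\varepsilon$. For large $d$, this block is $O(1)$-regular with trace $\varepsilon$.

*Correlations.* Condition on $\mu=\delta v+\varepsilon u$, and let $\nu=\|\mu\|$. Then $u=\varepsilon\mu/\nu^2+\delta w/\nu$, where $w$ is uniform on the unit sphere of $\mu^\perp$. Let $\mathcal D_0$ draw $x\sim\mathcal N(y\mu,I)$. The likelihood ratio of the dataset to $\mathcal D_0$ is
$$L_w(x,y)=(A_y/\varphi)\big(u\cdot(x-y\mu)\big).$$
The function $A_y/\varphi$ is bounded, and its normalized Hermite coefficients $h_{y,j}$ vanish for $1\le j<p$. Thus, for a constant $C$,
$$\big|\mathbb E_0(L_w-1)(L_{w'}-1)\big|=\Big|\tfrac12\sum_y\sum_{j\ge p}h_{y,j}^2(u\cdot u')^j\Big|\le C|u\cdot u'|^p.$$
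Let $\theta=d^{\zeta/k-1/2}$. If $|w\cdot w'|\le\theta$, then $|u\cdot u'|\le\varepsilon^2/\delta^2+\theta\le2\theta$ for large $d$.

*One query.* Fix $q$, and let $W=\{w:\mathbb E_0[q(L_w-1)]>\tau\}$. For each fixed $w'$, the set where $|w\cdot w'|>\theta$ has measure at most $\pi_d=2\exp(-d^{2\zeta/k}/3)$. Put $N=d^p$. If $W$ had measure greater than $N\pi_d$, we could greedily choose $w_1,\dots,w_N\in W$ with $|w_i\cdot w_j|\le\theta$ for $i\ne j$. Cauchy–Schwarz would then give the contradiction
$$\tau^2<\mathbb E_0\Big(\frac1N\sum_i(L_{w_i}-1)\Big)^2\le\frac CN+C(2\theta)^p=o(\tau^2).$$
Apply the same argument to $-q$. It follows that $\mathbb E_0q$ is a valid answer outside a set of $w$ of measure $2N\pi_d$.

*All queries.* Fix the algorithm's randomness and consider its run with the answers $\mathbb E_0q$. This run does not depend on $w$. Treat the indicator that its output is correct as one more query. By a union bound, with probability $1-o(1)$ all answers are valid and the accuracy is at most $\Phi(\nu)+\tau=\Phi(\delta)+o(1)$. ∎

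## D Proof of Theorem 4

**Proof sketch.** For (a), we locate the informative part of $\mathsf S$ and randomize it ourselves. Higher cumulants reveal its non-Gaussian directions. A Gaussian direction with label-dependent variance can hide only among many similar directions, and these together already predict the label. What remains is a shift of a Gaussian mean, which (b) handles by the construction of Appendix A.

**Notation.** Let $V=Q(\mathbb R^r\times\{0\})$, and let $\mathcal K_y^j$ be the $j$th cumulant tensor of $x$ given $y$. Put $\Sigma_y=\mathcal K_y^2$ and $\Delta=\Sigma_+-\Sigma_-$. By conditional independence, each $\mathcal K_y^j$ is the direct sum of a tensor on $V$ and a tensor on $V^\perp$.

The *span* of a symmetric tensor $\mathcal K$ of order $j$ is the span of all vectors $\mathcal K(g_1,\dots,g_{j-1},\cdot)$. A subspace is *invariant* if both $\Sigma_+$ and $\Sigma_-$ preserve it. Define:

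- $V_0$ is the smallest invariant subspace containing the spans of $\mathcal K_y^j|_V$ for both labels and all $j\ge3$. Since $\dim V=r$, the orders $j\le q$ suffice for some $q=q(\mathsf S)\ge4$.
- $G=V\cap V_0^\perp$, which is also invariant.
- $V_1\subseteq V$ is the smallest invariant subspace containing $V_0$ and $\Delta G$. If we are using the hypothesis that $\mathsf C_\pm$ have equal means, we also require it to contain $\mathbb E[yx]$, which then lies in $V$.
- $\Pi$ is the orthogonal projector onto $V_1$.

*Proof of Theorem 4(a).* Suppose that $\overline{\mathcal D}$ is stably learnable, and fix $\alpha\in(0,1)$. Take a stable learner with error and failure probability $\alpha^2$. Compute the two lists of Lemma 4.

For each listed projector $\widehat\Pi$, run the learner on fresh examples
$$\big(x+\widehat\Pi(x'-x),\,y\big),\tag{4}$$
where $(x,y)\sim\mathcal D$ and $x'$ is an independent unlabelled draw. Call its output $h$. Draw one more $x'$, fix it, and record the classifier $x\mapsto h(x+\widehat\Pi(x'-x))$.

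By Lemma 3, the law of (4) can be coupled to $\overline{\mathcal D}$ with mean squared distance at most $\|\widehat\Pi-\Pi\|^2\,\mathrm{poly}(d)$. If $\|\widehat\Pi-\Pi\|$ is a sufficiently small inverse polynomial, then $h$ has error at most $\alpha^2$ on (4), with probability at least $1-\alpha^2$. This error is the average over $x'$ of the recorded classifier's error on $\mathcal D$. By Markov's inequality, the latter is at most $\alpha$ with probability at least $1-\alpha$.

So, with probability at least $1-3\alpha$, some recorded or listed classifier has error at most $\alpha$. There are polynomially many candidates, and validation selects one with error at most $2\alpha$, except with probability $o(1)$. Since $\alpha$ was arbitrary, $\mathcal D$ is learnable. ∎

*Proof of Theorem 4(b).* In suitable orthonormal coordinates, $s=(\bar m+\sigma s_0,s')$. Given $y$, the variable $s_0\sim\mathcal N(y\delta,1)$ is independent of $s'$, and $\delta>0$ is a constant. Let $(s_0,t,\xi)$ be the unrotated coordinates of $\mathtt{GSN}(\delta,\mathsf T^\star)$ in dimension $d-r+1$, with $\rho=1/2$. Define $\mathsf C$ by $c=(\sigma t+\bar m\varepsilon/\delta,\ \sigma\xi)$. Then
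$$(\bar m+\sigma s_0,\,c)=\sigma(s_0,t,\xi)+(\bar m/\delta)(\delta,\varepsilon,0).$$

*Hardness.* We can turn a $\mathtt{GSN}$ example $(x,y)$ into an example of $\mathcal D$. Form $\sigma x+(\bar m/\delta)\mu$, append a fresh draw of $s'$ given $y$, and apply one fixed uniformly random rotation.

Apply this map to the output of Lemma 2. In the null case, the Bayes error is that of the feature $(\mathcal N(y\nu,1),s')$, which is at least $\operatorname{err}(\mathsf S)-O(\varepsilon)$. In the planted case, the data have law $\mathcal D$ up to a negligible distance, by Lemma 1. Suppose that a learner beats $\operatorname{err}(\mathsf S)$ by a constant, with constant probability, for infinitely many $d$. Measuring its test error would then distinguish the two cases. The draws of $s'$ for each label can be made in advance and, by averaging, fixed in the circuit. This contradicts the assumption.

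*Stable learnability after randomization.* Under $\overline{\mathcal D}$ we have $\mathbb E[yx]=\sigma\kappa u$, where $u$ is the slab direction and $\kappa\ge\varepsilon/2$. Consider a perturbation with $\mathbb E\|x-x'\|^2\le\eta^2$. With probability $1-o(1)$, the average of $yx'$ over $\mathrm{poly}(d,1/\eta)$ examples is within $2\eta$ of $\sigma\kappa u$. Its normalization $\widehat u$ then satisfies $\mathbb E(\widehat u\cdot x'-u\cdot x)^2\le\mathrm{poly}(d)\,\eta^2$. Predict the label of the slab nearest to $\widehat u\cdot x'$. The gaps have inverse polynomial length, so the error is $o(1)$ for a sufficiently small inverse polynomial $\eta$. ∎

### D.1 Only $V_1$ needs to be randomized

**Lemma 3.** *Under either hypothesis of Theorem 4(a), the pair $(x+\Pi(x'-x),y)$ has law $\overline{\mathcal D}$.*

*Proof.* The subspace $V_2=V\cap V_1^\perp$ is invariant and lies in $G$. Hence $\Delta V_2\subseteq V_2\cap V_1=\{0\}$, and the two covariances agree on $V_2$. Every cumulant of order at least three with an argument in $V_2$ vanishes. The covariances between $V_1$ and $V_2$ vanish too.

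Distributions with an exponential moment are determined by their cumulants. So, given $y$, the $V_2$-component of $x$ is Gaussian and independent of the rest of $x$, with a covariance that does not depend on $y$.

We claim that its mean does not depend on $y$ either. If $\mathbb E[yx]\in V_1$, this is immediate. Under the other hypothesis, suppose that the means differ. They then differ along some eigenvector of the common covariance on $V_2$. A positive eigenvalue gives a Gaussian linear component, and a zero eigenvalue gives $\operatorname{err}(\mathsf S)=0$. Both are excluded.

The $V_2$-component is therefore independent of everything else, including $y$. Resampling the $V_1$-component has the same effect in law as resampling all of $V$. ∎

### D.2 Finding $V_1$

**Lemma 4.** *For all constants $\alpha,b>0$, an efficient algorithm with samples from $\mathcal D$ outputs a list of projectors and a list of classifiers with the following property. For large $d$, with probability at least $1-\alpha$, either some listed projector is within $d^{-b}$ of $\Pi$, or some listed classifier has error at most $\alpha$.*

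*Proof.* Estimate all $\mathcal K_y^j$ with $j\le q$ to Frobenius error $\eta$, an inverse polynomial chosen at the end. By the moment bounds and Chebyshev's inequality, polynomially many samples suffice with probability $1-o(1)$. Hats denote estimates. Call a quantity *tiny* if it is at most $\eta\cdot\mathrm{poly}(d)$, for a polynomial that does not depend on $\eta$.

We define a constant number of unit vectors, called *seeds*, whose invariant closure is $V_1$. We also list polynomially many vectors that approximate every seed.

*Step 1: non-Gaussian directions.* For each $y$ and $3\le j\le q$, take $r$ independent copies of the symmetric matrix
$$M=\mathcal K_y^j(g_1,\dots,g_{j-2},\cdot,\cdot),\qquad g_i\sim\mathcal N(0,I_d).$$
It splits into independent blocks $M_V\oplus M_\perp$. The law of $M_V$, in the coordinates of $\mathsf S$, does not depend on $d$. Take as seeds an orthonormal eigenbasis of the range of each $M_V$.

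Almost surely, the $r$ ranges together generate the span of $\mathcal K_y^j|_V$. Indeed, suppose that a nonzero $h$ in this span is orthogonal to the earlier ranges. Then $M_Vh$ is a nonzero polynomial in the new vectors $g_i$. So $M_Vh\ne0$ almost surely, and the new range increases the dimension.

Next we separate the two spectra. Write each nonzero eigenvalue of $M_V$ as $R\lambda'$, where $R$ is the length of the $V$-component of $g_1$. The variable $R$ has a bounded density and is independent of $\lambda'$ and $M_\perp$. With probability at least $1-\alpha/3$, all the $|\lambda'|$ exceed a positive constant depending on $\mathsf S$ and $\alpha$. Given this, a union bound shows that all nonzero eigenvalues of $M_V$ are farther than $d^{-2}$ from the spectrum of $M_\perp$, except with probability $O(1/d)$.

With probability $1-o(1)$, $\|\widehat M-M\|$ is tiny. Let $h$ be a seed with eigenvalue $\lambda$. Let $H$ be spanned by the eigenvectors of $\widehat M$ whose eigenvalues are within $d^{-2}/2$ of $\lambda$. Weyl's inequality gives $\dim H\le r$. Also,
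$$\operatorname{dist}(h,H)\le2d^2\|(\widehat M-\lambda I)h\|,$$
which is tiny. It therefore suffices to list an $\eta$-net of the unit sphere in the span of every $r$ consecutive eigenvectors of $\widehat M$.

*Step 2: label-dependent variances.* Take as further seeds an orthonormal eigenbasis of the range of $\Delta|_G$. Fix one of them, $h_0$, with eigenvalue $\lambda\ne0$. Let $\Gamma$ bound the eigenvalues of $\Sigma_++\Sigma_-$ on $V$. Both $\lambda$ and $\Gamma$ depend only on $\mathsf S$. Define the linear map
$$Lh=\big((\Delta-\lambda I)h,\ \ [\Sigma_++\Sigma_--\Gamma I]_+h,\ \ \mathcal K_+^4(h,\cdot,\cdot,\cdot),\ \ \mathcal K_-^4(h,\cdot,\cdot,\cdot)\big),$$
where $[\cdot]_+$ is the positive part of a symmetric matrix. Then $Lh_0=0$. The positive part is $1$-Lipschitz in Frobenius norm, so $\|\widehat L-L\|$ is tiny.

Let $H$ be spanned by the right singular vectors of $\widehat L$ with singular values at most $1/d$. Then $\operatorname{dist}(h_0,H)\le d\|\widehat Lh_0\|$ is tiny. Let $N=N(\mathsf S,\alpha)$ be a large constant. If $\dim H\le N$, list an $\eta$-net of the unit sphere of $H$.

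Otherwise, let $z\in\mathbb R^N$ be the coordinates of $x$ along $N$ orthonormal vectors $h_1,\dots,h_N\in H$. Write $m_y$ and $B_y$ for its class-conditional mean and covariance. Every unit $h\in H$ satisfies $\|Lh\|\le2/d$. Consequently, for large $d$,
$$B_y\preceq(\Gamma+1)I,\qquad\operatorname{tr}B_+-\operatorname{tr}B_-=\lambda N+o(1),$$
$$\operatorname{Var}\big(\|z-m_y\|^2\mid y\big)=2\|B_y\|_F^2+\sum_{i,j}\mathcal K_y^4(h_i,h_i,h_j,h_j)=O(N).$$
The implied constants here and below depend only on $\mathsf S$. There are two cases.

- If $\|m_+-m_-\|\ge N^{1/4}$, the nearest-mean rule has error $O(N^{-1/2})$ by Chebyshev's inequality.
- Otherwise, given $y$, the statistic $\|z-m_+\|^2$ has mean $\operatorname{tr}B_y+O(\sqrt N)$ and variance $O(N)$. Thresholding it gives error $O(1/N)$.

For large $N$, some quadratic threshold function of $z$ thus has error at most $\alpha/2$. Since $N$ is constant, empirical risk minimization over these functions takes polynomial time. It finds one with error at most $\alpha$, with probability $1-o(1)$. Add its output to the list of classifiers, and the lemma holds in this case.

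*Step 3: assembling the subspace.* If $\mathbb E[yx]$ was included in $V_1$ and is nonzero, take its direction as a last seed and list its empirical estimate. We may now assume that every seed is within a tiny distance of a listed vector.

The vectors $\Sigma_{y_1}\cdots\Sigma_{y_i}h$, with $h$ a seed and $0\le i<r$, almost surely span $V_1$. This holds because their span grows with the allowed length $i$ until it becomes invariant. Their joint law does not depend on $d$. So, with probability at least $1-\alpha/3$, they contain a basis of $V_1$ whose smallest singular value exceeds a positive constant depending on $\mathsf S$ and $\alpha$.

Form all vectors $\widehat\Sigma_{y_1}\cdots\widehat\Sigma_{y_i}\widehat h$ with $\widehat h$ listed and $i<r$. For every set of at most $r$ of them, including the empty set, output the projector onto its span. There are polynomially many such sets. Since $\|\Sigma_y\|\le\mathrm{poly}(d)$, one set is within a tiny distance of the well-conditioned basis, and its projector is within a tiny distance of $\Pi$. Choosing $\eta$ small enough makes this distance at most $d^{-b}$. The total failure probability is at most $2\alpha/3+o(1)$. ∎
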